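\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{\huge Exponentially Slow Convergence of Subset Equalizing in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the worst-case convergence rate of Subset Equalizing (SE), the algorithm of Lu and Tang for solving positive definite linear equations over a network of $M$ agents. Their dimension-free bound on its time constant, counted in connectivity windows, can be as large as $M\,M!\,(4\kappa)^{M-1}$, where $\kappa$ is the ratio of the total weight to the smallest weight. We show that exponential dependence on $M$ is unavoidable. There are instances with $\kappa=O(M)$, of dimension exponential in $M$, whose asymptotic time constant is $2^{\Omega(M)}$ windows. They use only a periodic sequence of pairwise interactions on a star, with fixed membership. We also improve the upper bound, for arbitrary membership dynamics, to $(220\kappa/m)^m$, where $m=\min\{M,\lfloor\kappa\rfloor\}$. Hence, when $\kappa=O(M)$ and $\kappa$ is large, the best dimension-free time constant is $2^{\Theta(\kappa)}$.
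\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{epeated} local averaging is a basic way for a network to compute. When agent $i$ holds a symmetric positive definite matrix $P_i\in\mathbb{R}^{n\times n}$ and a vector $q_i\in\mathbb{R}^n$, averaging with matrix weights can be used to solve
\begin{align}
\Bigl(\sum_iP_i\Bigr)z=\sum_iq_i.\label{eq:prob}
\end{align}
Lu and Tang \cite{LT} developed this idea into {\em Subset Equalizing} (SE), which allows agents to join and leave. Suppose there are $M$ agents, every weight stays above $\alpha I$, and the total weight has norm $\beta$. They proved that over a window of $h$ interactions that connects the network, a quadratic measure of the error is multiplied by at most $\gamma/(\gamma+1)$, where
\begin{align}
\gamma=M\min\{M^{h+1},M!\}\,(4\kappa)^{\min\{h,M-1\}},\quad\kappa=\beta/\alpha.\label{eq:old}
\end{align}
Thus $\gamma$ is a time constant measured in windows.

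Earlier work gives reason to suspect that \eqref{eq:old} could be replaced by a polynomial. For scalar weights and fixed membership, polynomial bounds hold however long the window is, both for doubly stochastic averaging \cite{NOOT} and for reversible averaging \cite{CK}. Their proofs use the fact that an average lies between the values averaged, which fails for matrix weights. With fixed membership, SE is also a product of orthogonal projections. The general contraction bound of G\"unt\"urk and Thao \cite{GT} (see also \cite{BT}) for such products is exponential in the number of subspaces. On the negative side, Paszkiewicz \cite{Pas} and Kopeck\'a and M\"uller \cite{KM} showed that a few projections can move a vector far while barely reducing its norm. Their examples need arbitrarily small angles between subspaces, which a bound on $\kappa$ excludes. We know of no published superpolynomial lower bound for SE.

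In this paper, we show that the exponential in \eqref{eq:old} is necessary and the factorial is not. We first recall SE and define its best dimension-free time constant in Section~\ref{sec:model}. We next introduce, in Section~\ref{sec:tour}, a simple kind of motion called a {\em tour}, and show that a tour of small cost yields a slow instance of SE. Section~\ref{sec:ref} presents the main construction, which reduces the cost of a tour by a fixed factor using a fixed number of new agents, whatever the dimension.

We then state the results in Section~\ref{sec:rate}. For every large $M$, there is an instance of dimension at most $2^M$, with $\kappa=O(M)$, whose time constant is $2^{\Omega(M)}$. This order of $\kappa$ is the smallest possible, since $\kappa\ge M$ whenever $M$ agents are members together. A new upper bound, valid under arbitrary membership dynamics, is $2^{O(M)}$ in the same regime. Section~\ref{sec:conc} concludes the paper, and the Appendix contains the proofs. Throughout, $\|x\|_P^2=x^TPx$, and matrix inequalities refer to the positive semidefinite order.

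\section{Network Model and Problem Formulation}\label{sec:model}

We use the model of \cite{LT}. The members at time $k$ form a set $\mathcal{M}(k)\subset\{1,\ldots,M\}$, and the sums in \eqref{eq:prob} run over $\mathcal{M}(0)$. Each member holds an estimate $z_i(k)$ and a weight $Q_i(k)$, with $z_i(0)=P_i^{-1}q_i$ and $Q_i(0)=P_i$. At each time $k\ge1$, three disjoint sets interact: joining non-members $\mathcal{J}(k)$, staying members $\mathcal{I}(k)\ne\emptyset$, and leaving members $\mathcal{L}(k)$. All other members are idle. Every agent in $\mathcal{J}(k)\cup\mathcal{I}(k)$ adopts the estimate
\begin{align*}
\bar z(k)=\Bigl(\sum_jQ_j(k-1)\Bigr)^{-1}\sum_jQ_j(k-1)z_j(k-1),
\end{align*}
where $j$ runs over $\mathcal{I}(k)\cup\mathcal{L}(k)$. If nobody joins or leaves, the weights are unchanged. Otherwise, $\sum_jQ_j(k-1)$ is divided equally among $\mathcal{J}(k)\cup\mathcal{I}(k)$.

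Each interaction conserves $\sum Q_i$ and $\sum Q_iz_i$. Let $\beta$ be the norm of $\sum_iP_i$, and let $V(k)=\sum_{i\in\mathcal{M}(k)}\|z_i(k)-z\|^2_{Q_i(k)}$. As shown in the proof of \cite[Lemma~1]{LT},
\begin{align}
V(k-1)-V(k)=\!\!\sum_{j\in\mathcal{I}(k)\cup\mathcal{L}(k)}\!\!\|z_j(k-1)-\bar z(k)\|^2_{Q_j(k-1)}.\label{eq:drop}
\end{align}

To describe connectivity, let $\mathcal{G}[k,k']$ be the graph with vertices $(i,t)$, where $k\le t\le k'$ and $i\in\mathcal{M}(t)$. We join $(i,t-1)$ to $(i,t)$ if $i$ is idle at time $t$. We join $(i,t-1)$ to $(j,t)$ if $i\in\mathcal{I}(t)\cup\mathcal{L}(t)$ and $j\in\mathcal{J}(t)\cup\mathcal{I}(t)$. Let $h(k)$ be the least $h$ for which $\mathcal{G}[k,k+h]$ is connected, and let $h^*=\sup_kh(k)$. These agree with the quantities in \cite{LT}: by induction on $k'$, the sets $C_i(k,k')$ used there are the time-$k'$ slices of the components of $\mathcal{G}[k,k']$.

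When $0<h^*<\infty$ and all weights exceed $\alpha I$, \cite[Theorem~3]{LT} gives
\begin{align}
V(k)\le V(0)\Bigl(\frac{\gamma}{\gamma+1}\Bigr)^{\lfloor k/h^*\rfloor},\quad\forall k\ge0,\label{eq:rate}
\end{align}
with $\gamma$ as in \eqref{eq:old} and $h=h^*$. Our objective is to estimate the following quantity:

\begin{definition}
$\Gamma(M,\kappa)$ is the infimum of the $\gamma>0$ for which \eqref{eq:rate} holds in every instance, of any dimension, that has at most $M$ agents, $0<h^*<\infty$, and $Q_i(k)\ge(\beta/\kappa)I$ for all $k$ and $i\in\mathcal{M}(k)$.
\end{definition}

Since time in \eqref{eq:rate} is divided by $h^*$, merely postponing the interactions that connect the network does not make $\gamma$ large.

\section{Tours}\label{sec:tour}

Trajectories of SE are hard to design directly, because each interaction is irreversible. In this section, we replace them by reversible motions that SE follows approximately.

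Consider agents with fixed weights $P_i>0$ and positions $x_i\in\mathbb{R}^n$. Agent $1$ is called the {\em courier}. Its weight is diagonal, and its position is denoted by $g$.

\begin{definition}
In a {\em step}, the courier and any chosen agents located at $g$ move together, at constant speed, by a nonzero vector $\Delta g$ parallel to a coordinate axis. A {\em tour} consists of initial positions and a finite, nonempty sequence of steps. Its {\em imbalance} and its {\em work} in a set $B$ of coordinates are
\begin{align*}
p=\sum_iP_ix_i,\qquad W_B=\sum_{b\in B}\int p_b\,dg_b,
\end{align*}
where the integral starts at the beginning of the tour. The work in all coordinates is denoted by $W$.
\end{definition}

The {\em active set} $A_t$ consists of the coordinates in which $p$ is nonzero at some moment of step $t$. It contains the support of the change $\Delta p$ in that step. By positive definiteness, this support contains the coordinate along which the courier moves.

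Fix the final number $M$ of agents, and let $\alpha_0=1/(4M)$.

\begin{definition}
A tour with $M'\le M$ agents is {\em admissible} if every agent moves at least once and the following are given:
\begin{itemize}
\item[D1)] {\em scales} $\sigma_b\in(0,\frac18]$ such that $\frac34+16\sigma_b^2-\alpha_0M'\le(P_1)_{bb}\le1$ for all coordinates $b$, while $P_i\ge\alpha_0I$ for all $i$;
\item[D2)] a $5$-coloring of the coordinates that is injective on the support of $\Delta p$ in every step, and an $11$-coloring that is injective on every $A_t$;
\item[D3)] a tree of maximum degree at most $3$ whose vertices are the coordinates.
\end{itemize}
The tour has {\em width} $\rho$ if $|p_b|\le\rho\sigma_b$, $|\Delta g_b|\le\rho\sigma_b$, and $|W|\le\rho^2$ throughout. Its {\em length} is
\begin{align*}
\ell=\sum_td_t,\qquad d_t=1+\operatorname{diam}(A_t\cup A_{t+1}),
\end{align*}
with diameters measured in the tree and $A_{t+1}=\emptyset$ after the last step.
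\end{definition}

Note that $\frac12I\le P_1\le I$, that $|A_t|\le11$, and that there are at most $\ell$ steps. We regard $\rho^2\ell$ as the {\em cost} of the tour.

\begin{example}\label{ex:base}
Let $n=1$ and $\sigma_1=\frac18$. Give the courier weight $1-\alpha_0(M'-1)$ and each other agent weight $\alpha_0$. Let all agents move together from $1$ to $-1$. Then $p=g$ and $|W|\le\frac12$, so this tour is admissible, with width $16$ and length $1$.\hfill$\square$
\end{example}

The following lemma converts a cheap tour into a slow instance:

\begin{lemma}\label{lem:shadow}
Consider an admissible tour with $M\ge2$ agents in $\mathbb{R}^n$, of width $\rho$ and length $\ell$. Suppose $\beta\ge1$ and, initially, $\|g\|\ge1$. Then there are vectors $q_i$ and a sequence of interactions $\mathcal{I}(k)=\{1,i_k\}$ of some period $\tau\le2M\ell$, with fixed membership, such that $0<h^*\le\tau$ and
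\begin{align*}
\limsup_{j\to\infty}V(j\tau)^{1/j}\ge1-16\beta nM^{3/2}\rho\sqrt{\ell}.
\end{align*}
\end{lemma}

\section{Refinement of Tours}\label{sec:ref}

In this section, we show that the cost of any admissible tour can be reduced. For an integer $L\ge2$, let $M_L=24+14(8L^2+2L+1)$.

\begin{lemma}\label{lem:refine}
There is an absolute constant $C_0\ge1$ with the following property. Consider an admissible tour in $\mathbb{R}^n$ with $M'\le M-M_L$ agents, width $\rho$, and length $\ell$. Then there is an admissible tour in $\mathbb{R}^{18n}$ with $M'+M_L$ agents, width $C_0\rho/L^6$, and length at most $C_0L^{11}\ell$. The initial position of the courier is unchanged in the old coordinates. The new total weight is the direct sum of the old one and a matrix of norm at most $C_0L^8I$ in the semidefinite order.
\end{lemma}

Lemma~\ref{lem:refine} multiplies the cost by $O(1/L)$. The gain comes from two kinds of agents. A {\em lever} has a weight that couples an old coordinate to a new one, so that a small displacement in the new coordinate offsets imbalance in the old one. A {\em ladder} is a row of heavy agents along which levers can be moved while the imbalance stays small. The principle that many small moves dissipate less than one large move is familiar from products of projections \cite{Pas,KM} and from the stepwise charging of capacitors \cite{SK}.

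The difficulty is that $M_L$ must not depend on $n$. Every new agent has to be carried along every old coordinate, and the number of coordinates grows geometrically under refinement. We therefore let one agent serve all coordinates of one color, of which at most one is active at a time. The energy stored in the new agents must then follow the active coordinates through the tree, and moving a ladder in this way is expensive. A first stage stretches the tour into long blocks that each use only a few coordinates, at a constant-factor increase in cost. A second stage adds the ladders, which need to move only between blocks.

\section{Bounds on the Convergence Rate}\label{sec:rate}

In this section, we bound $\Gamma(M,\kappa)$ from both sides. Repeated refinement of Example~\ref{ex:base} gives the lower bound:

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$, $C\ge1$, and $M_0$ such that for every $M\ge M_0$, there is an instance of SE with $M$ agents and the following properties:
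\begin{itemize}
\item[(i)] The dimension is at most $2^M$, and $P_i>\alpha I$ for all $i$, where $\beta/\alpha\le CM$.
\item[(ii)] The membership is fixed, and every interaction is between agent $1$ and one other agent. The interactions have a period $\tau\le2^{CM}$, and $0<h^*\le\tau$.
\item[(iii)] $\limsup_{j\to\infty}V(j\tau)^{1/j}\ge1-2^{-cM}$.
\end{itemize}
In particular, \eqref{eq:rate} fails for this instance unless $\gamma\ge2^{cM}-1$.
\end{theorem}

Theorem~\ref{thm:lower} concerns the asymptotic rate, so the slowness is not a transient. It rules out any replacement of \eqref{eq:old} by a polynomial in $M$ and $\kappa$, or even by $2^{o(M)}\kappa^{o(M/\log M)}$. By~(ii), it also applies to Pairwise Equalizing, the gossip version of SE in \cite{LT}.

For $\kappa=CM$ and long windows, \eqref{eq:old} is $2^{\Theta(M\log M)}$. The next theorem removes the logarithm from this exponent:

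\begin{theorem}\label{thm:upper}
Consider SE in any dimension, with arbitrary membership dynamics. Suppose $h(k)<\infty$, and $Q_i(t)\ge\alpha I$ for all $t\in[k,k+h(k)]$ and $i\in\mathcal{M}(t)$, where $\alpha>0$. Let $\kappa=\beta/\alpha$ and $m=\min\{M,\lfloor\kappa\rfloor\}$. Then
\begin{align}
V(k+h(k))\le\frac{\gamma_m}{\gamma_m+1}V(k),\quad\gamma_m=\frac{\kappa(40\kappa)^{m-1}}{(m-1)!}.\label{eq:new}
\end{align}
If $0<h^*<\infty$ and the bound on the weights holds at all times, then \eqref{eq:rate} holds with $\gamma=\gamma_m$.
\end{theorem}

\begin{corollary}\label{cor:main}
There are absolute constants $c'>0$ and $m_0$ such that, whenever $m=\min\{M,\lfloor\kappa\rfloor\}\ge m_0$,
\begin{align*}
2^{c'm}\le\Gamma(M,\kappa)\le(220\kappa/m)^m.
\end{align*}
In particular, $\Gamma(M,\kappa)=2^{\Theta(\kappa)}$ as $\kappa\to\infty$ with $\kappa=O(M)$.
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with $\lfloor m/C\rfloor$ agents. For the upper bound, note that $\gamma_m\le m(40\kappa)^m/m!\le(80e\kappa/m)^m$.
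\end{proof}

\begin{remark}
The instances of Theorem~\ref{thm:lower} have exponential dimension and adversarial schedules, and the constant $c$ is very small. They limit what a general guarantee can say, and do not describe typical behavior. When $\kappa$ is much larger than $M$, the exponents in Corollary~\ref{cor:main} differ by a factor of order $\log(\kappa/M)$, which we do not resolve.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have shown that, in high dimension, SE can need exponentially many connectivity windows to reduce its error by a constant factor, even for periodic gossip on a star with $\kappa=O(M)$. We have also proved an upper bound that allows arbitrary membership dynamics. When $\kappa=O(M)$, the two bounds determine the best dimension-free time constant up to a constant factor in the exponent.

\appendix

\section*{Proof of Lemma~\ref{lem:shadow}}

We may assume $\rho\le\frac14$, since otherwise the bound is negative. Let $\mathcal{Z}=\{(y_i):\sum_iP_iy_i=0\}$, with norm $|y|^2=\sum_i\|y_i\|_{P_i}^2$. An interaction of $\{1,i\}$ acts on $\mathcal{Z}$ as the orthogonal projection onto $\{y_1=y_i\}$.

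Run the tour forward and then backward, so that it returns to its start. Associate with positions $x$ the point $y\in\mathcal{Z}$ given by $y_1=g-P_1^{-1}p$ and $y_i=x_i$ for $i\ne1$. Since $\|p\|\le\sqrt{11}\rho/8$, we have $\|y_1-g\|\le\rho$. Steps of the courier alone do not change $y$. Split every other step into exchanges, one for each carried agent $i\ne1$, in which $y_i$ changes by $\Delta g$ and $y_1$ changes by $-P_1^{-1}P_i\Delta g$. This gives points $y^0,\ldots,y^\tau=y^0$ of $\mathcal{Z}$ and agents $i_1,\ldots,i_\tau$, with $\tau\le2M\ell$. Repeat the pairs $\{1,i_k\}$ periodically. Every agent occurs, so $0<h^*\le\tau$.

Let $\Pi_k$ be the projection for $\{1,i_k\}$. An exchange preserves $P_1y_1+P_{i_k}y_{i_k}$, so $\Pi_ky^k=\Pi_ky^{k-1}$. Equalizing gives the nearest tuple with $y_1=y_{i_k}$, and every partial sum of weights is at most $\beta I$. Hence,
\begin{align*}
|y^k-\Pi_ky^k|\le\|y_1^k-y_{i_k}^k\|\le\rho+(2\beta+1)\rho/8\le2\beta\rho.
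\end{align*}
Let $z^0=y^0$ and $z^k=\Pi_kz^{k-1}$. Then
\begin{align*}
y^k-z^k=\Pi_k(y^{k-1}-z^{k-1})+(y^k-\Pi_ky^k),
\end{align*}
and the two terms are orthogonal. Thus $\Pi=\Pi_\tau\cdots\Pi_1$ satisfies $|\Pi y^0-y^0|\le2\beta\rho\sqrt{2M\ell}$. Also, $|y^0|\ge(1-\rho)/\sqrt2\ge\frac12$.

By a theorem of Davies and Simon \cite[Theorem~1]{DS}, a linear contraction $\Pi$ of a $d$-dimensional Hilbert space satisfies
\begin{align*}
\operatorname{dist}(1,\operatorname{spec}\Pi)\le\cot\Bigl(\frac{\pi}{4d}\Bigr)\frac{|\Pi y-y|}{|y|},\quad\forall y\ne0.
\end{align*}
Here $\cot(\pi/4d)\le4Mn/\pi$, so the spectral radius $\lambda$ of $\Pi$ is at least $1-8\beta nM^{3/2}\rho\sqrt\ell$. By Gelfand's formula, some $y\in\mathcal{Z}$ has $\limsup_j|\Pi^jy|^{1/j}=\lambda$. Take $q_i=P_iy_i$. Then $z=0$ and $V(j\tau)=|\Pi^jy|^2$, and the claim follows from $\lambda^2\ge2\lambda-1$.

\section*{Proof of Lemma~\ref{lem:refine}}

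All constants in $O(\cdot)$ below are absolute. We identify a coordinate with its unit vector and write $[y]=yy^T$. The coordinates of the given tour $X$ are called {\em sites}. The courier {\em walks} when it moves alone. Every move is made one coordinate at a time, and null moves are omitted.

We construct an intermediate tour $X'$ and then the required tour $X''$, marking their imbalance and work with primes. Multiplying all positions by a positive constant multiplies the width by that constant. We may therefore rescale before each stage and undo the scalings at the end.

Both stages are {\em extensions} in the following sense.
\begin{itemize}
\item In each new coordinate, the scale is $\frac18$ and the courier has weight $1$. The weights of the other old agents are extended by the block $\alpha_0I$, and these agents stay at $0$ in the new coordinates.
\item The weights of the new agents sum to a diagonal matrix. Its entries in the old coordinates are subtracted from the weight of the courier.
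\item The old steps are performed in pieces, during which no new agent moves. Between pieces, the courier makes closed {\em excursions}, on which it carries only new agents.
\end{itemize}
For a set $B$ of coordinates, let $E_B=\frac12\sum_{i\text{ new}}\|(x_i-g)_B\|_{P_i}^2$, where $(\cdot)_B$ sets the entries outside $B$ to zero.

\begin{lemma}\label{lem:ext}
At any moment of an extension outside the excursions,
\begin{align}
p^{\rm new}=p^{\rm old}+\sum_{i\text{ new}}P_i(x_i-g).\label{eq:imb}
\end{align}
If no new weight has an entry joining $B$ to its complement, then between two such moments,
\begin{align}
\Delta W_B^{\rm new}=\Delta W_B^{\rm old}-\Delta E_B.\label{eq:work}
\end{align}
\end{lemma}

\begin{proof}
Let $S$ be the total weight of the courier and the new agents. It is diagonal and agrees with the old $P_1$ in the old coordinates. Let $p^\circ$ be the sum of $P_ix_i$ over the remaining agents. At all moments, $p^{\rm new}=p^\circ+Sg+\sum_{i\text{ new}}P_i(x_i-g)$, which gives \eqref{eq:imb}. On the pieces, $p^\circ+Sg$ does the old work. On a closed excursion it does no net work, because $p^\circ$ is constant and $S$ is diagonal. Finally, each new agent is either stationary or located at $g$, so the last term does work $-\Delta E_B$.
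\end{proof}

\subsection*{Stage 1: Long blocks on few coordinates}

{\em Weights.} Rescale $X$ so that $\rho=\Lambda$, where $\Lambda=L^4$. Let $K=\Lambda^2$ and $K'=K+\alpha_0$. Add three coordinates $u_b,v_b,w_b$ for each site $b$. Add a pair of agents $Y_\chi^\pm$ for each of the $11$ colors $\chi$, and one more pair $Z^\pm$, with weights
\begin{align*}
Y_\chi^\pm&:\ \alpha_0I+\sum_{b\text{ of color }\chi}\bigl([\sigma_bb\pm\Lambda u_b]+[\Lambda v_b]\bigr),\\
Z^\pm&:\ \alpha_0I+\sum_b[\Lambda w_b].
\end{align*}
The off-diagonal entries cancel within each pair.

{\em Rest positions.} In a rest position, the old agents are placed as at some moment of $X$, and the new agents are at
\begin{align*}
Y_\chi^\pm&:\ g\pm\sum_{b\text{ of color }\chi}(\xi_bu_b+\eta_bv_b),&Z^\pm&:\ g\pm\sum_b\omega_bw_b.
\end{align*}
Here the {\em amplitudes} satisfy $\eta_b,\omega_b\ge0$ and $\xi_b=-p_b/(2\Lambda\sigma_b)\in[-\frac12,\frac12]$. The sum in \eqref{eq:imb} equals $\sum_b2\Lambda\sigma_b\xi_bb=-p$, so $p'=0$ at rest. For $B_b=\{b,u_b,v_b,w_b\}$, we have
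\begin{align}
E_{B_b}=K'(\xi_b^2+\eta_b^2+\omega_b^2).\label{eq:cell}
\end{align}

{\em Blocks.} We first describe a continuous path of rest positions. It is made of two kinds of blocks, and each block is assigned some sets of coordinates, called its {\em cells}.

In a {\em transfer block}, $X$ is paused, and one pair of amplitudes moves uniformly along a circular arc centered at the origin. The pair is either $(\eta_b,\omega_b)$, with cell $B_b$, or $(\omega_b,\omega_{b'})$ for an edge $bb'$ of the tree, with cell $\{w_b,w_{b'}\}$. Between blocks, $\omega$ is supported on one site, called the site of $Z$. A transfer of the second kind moves this site from $b$ to $b'$.

In the {\em motion block} for step $t$, that step is performed with $\omega$ fixed and
\begin{align}
\eta_b^2=4+\Delta W_{\{b\}}/K'-\Delta(\xi_b^2),\quad\forall b\in A_t,\label{eq:eta}
\end{align}
where $\Delta$ denotes the change since the start of the step. The cells are the sets $B_b$ with $b\in A_t$. Since $|p_b|\,|\Delta g_b|\le K/64$, we have $3\le\eta_b^2\le5$, and the amplitudes are $O(1)$-Lipschitz functions of the completed fraction of the step.

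Initially, let $\eta=0$, put $Z$ at a site of $A_1$, and choose $\omega$ so that $\sum_b(\xi_b^2+\eta_b^2+\omega_b^2)=50$. Step $t$ of $X$ is then replaced by the following:
\begin{enumerate}
\item $Z$ visits each $b\in A_t$ and raises $\eta_b$ from $0$ to $2$.
\item The motion block is performed.
\item $Z$ visits each $b\in A_t$ and lowers $\eta_b$ to $0$. It then goes to a site of $A_{t+1}$, if there is one.
\end{enumerate}
Along shortest paths, this uses $O(d_t)$ transfer blocks. The sum of the squared amplitudes always equals $50+W/K'\in[49,51]$. Item~1 is therefore possible, since it requires at most $11(4+\frac14)<49$. During these three items, $\xi$ and $\eta$ are supported in $A_t$. By D2, each pair $Y_\chi^\pm$ thus uses at most one site.

{\em Steps.} Divide each block into $K$ equal increments. In an increment, the courier first performs the corresponding piece of the old step, if any. It then treats, pair by pair, the new agents whose rest positions have changed. It walks to each, carries it to its new rest position, and walks back. This defines $X'$.

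Each increment has $O(1)$ steps. Let $a$ be the coordinate of the old step. Every move along $a$ has size at most $\sigma_a/\Lambda$. In the new coordinates, a walk has size $O(1)$, and an agent is carried by $O(1/K)$. The piece of the old step changes each $p_b'$ by $O(\sigma_b/\Lambda)$. By the form of the weights, every other step changes $p'$ by $O(1)$ in the new coordinates and by $O(\sigma_b/\Lambda)$ in an old coordinate $b$. We obtain the following properties:
\begin{itemize}
\item[F1)] Each block has $O(K)$ steps, and $p'=0$ at both of its ends. For every coordinate $b$ of $X'$, $|p'_b|$ and $|\Delta g_b|$ are $O(\sigma_b)$.
\item[F2)] The active sets in a block lie in the union of its cells. The work in each of these cells, counted from the start of the block, is always $O(1)$ and is zero at the end.
\item[F3)] The old coordinates of an active set lie in the support of $\Delta p$ for one step of $X$. Its new coordinates lie in $\{u_b,v_b\}$ for one site $b$, or in $\{w_b,w_{b'}\}$ with $b,b'$ equal or adjacent.
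\end{itemize}
For the work in F2, note that \eqref{eq:work}--\eqref{eq:eta} make it zero at every rest position. For the active sets, note that $Z$ is at a site of $A_t$ in a motion block, and that $\xi_b$ changes only when $\Delta p_b\ne0$. Carrying $Y_\chi^\pm$ along $a$ affects a new coordinate only if $a$ has color $\chi$, and that coordinate is $u_a$. Finally, the new coordinates of $p'$ return to zero once both agents of a pair have been moved.

{\em Families.} Divide all possible cells into $14$ families: the sets $B_b$ by the color of $b$, and the sets $\{w_b,w_{b'}\}$ by a proper $3$-coloring of the edges of the tree. Attach $B_b$ to the site $b$, and each edge cell to one of its two sites. Within a family, the cells are disjoint and attached to distinct sites. Each coordinate lies in at most four cells. By D2, we also have:
\begin{itemize}
\item[F4)] If a family contains a cell of a block, then its other cells are disjoint from all cells of that block.
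\end{itemize}

\subsection*{Stage 2: Ladders}

{\em Weights.} Let $N=L^2$ and $H=L^7$. By F1 and F2, we can rescale $X'$ by a fixed positive multiple of $N$ so that $|p'_b|,|\Delta g_b|\le N\sigma_b$ and the work in F2 has size at most $N^2$. Add a coordinate $s_{f,b}$ for every family $f$ and site $b$. For each $f$, add a ladder made of the following agents:
\begin{itemize}
\item {\em rungs} $j=-L,\ldots,L$, each of weight $\alpha_0I+H\sum_b[s_{f,b}]$;
\item for each $i\in\{1,2,3,4\}$ and each sign, $N$ {\em levers} of weight $\alpha_0I+\frac1N\sum_b[\sigma_aa\pm Ls_{f,b}]$.
\end{itemize}
In the last sum, $a$ is the $i$th coordinate of the cell of $f$ attached to $b$, and the term is omitted if there is no such coordinate. The term has entries $\sigma_a^2/N$, $\pm\sigma_a/L$, and $1$. The off-diagonal entries again cancel in the total. The two stages together add $M_L$ agents.

{\em Rest positions.} At rest, each ladder $f$ has a site $b$ and an {\em axis} $s=s_{f,b}$. Its rung $j$ is at $g+y_js$, where
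\begin{align*}
y_j=j+\theta_j/(H+\alpha_0).
\end{align*}
We call $\theta_j$ the {\em charge} of the rung. Each lever is either {\em low}, at $g$, or {\em high}, at $g+Ls$. All $s$-coordinates of $p''$ vanish. Initially, all charges are zero, all levers are low, and all ladders are at the site of $Z$.

During a block, a ladder whose family contains one of the block's cells stands at the site of that cell and {\em serves} it. The other ladders stand at the site that $Z$ has at the start of the block, with all levers low. A lever is raised only if it couples the axis to a coordinate $a$ of the served cell. When high, it adds $\pm\sigma_a$ to $p''_a$. Thus, by \eqref{eq:imb}, at rest
\begin{align}
p''_a=p'_a-\sigma_ar_a,\label{eq:round}
\end{align}
where the choice of high levers can produce any integer $r_a\in[-N,N]$. Outside the served cells, $r_a=0$.

{\em Elementary moves.} When the courier is at height $j$ on the axis, it {\em pushes rung $j$ by $\theta$} as follows. It walks to the rung, carries it by $\theta s/(H+\alpha_0)$, and walks back. This adds $\theta$ to $\theta_j$ and $\theta s$ to $p''$.

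To {\em climb} from height $j$ to $j+1$, alone or with one lever, let $\mu\le3$ be the moving weight along $s$. The courier pushes rung $j$ by $-\mu/2$, makes the move by $s$, and pushes rung $j+1$ by $-\mu/2$. During the middle move, the imbalance along $s$ runs linearly from $-\mu/2$ to $\mu/2$, so that move does no net work. Afterwards, this imbalance is zero again. Descending reverses all signs. A round trip of the courier alone leaves the charges unchanged.

{\em Operations.} We use three operations, each leading from rest to rest.

A {\em lift} carries one lever from low to high, or from high to low, by climbing or descending. It changes one $r_a$ by $\pm1$ in $O(L)$ steps. Raising a lever changes each charge by at most $2$ and changes $\sum_jj\theta_j$ by
\begin{align}
-\frac{1+\alpha_0}{2}\sum_{j=0}^{L-1}(2j+1)=-\frac{1+\alpha_0}{2}L^2.\label{eq:lift}
\end{align}
Lowering the lever undoes these changes.

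A {\em shift} performs a piece $\delta a$ of a step of $X'$, where $|\delta|\le\sigma_a$. The courier then makes a round trip over each ladder in turn, carrying all its rungs and levers by $\delta a$. On the ladder serving $a$, the levers are carried in $O(L)$ batches, each of at most $L$ levers at one height. A batch changes the imbalance along the axis by at most $1$, and this is canceled at once by pushing the rung at that height. The net effect is
\begin{align}
\Delta\theta_L=\sigma_ar_a\delta/L,\qquad\Delta\theta_0=-\sigma_ar_a\delta/L.\label{eq:shift}
\end{align}
On every other ladder, the levers at one height are carried together. This changes no $s$-coordinate of $p''$. Indeed, either all these levers are low and their signs cancel, or the ladder serves another cell and, by F4, has no coupling to $a$. A shift has $O(L)$ steps.

A {\em turn} is made only between blocks, when all levers are low. It rotates an axis from $s_{f,b}$ to $s_{f,b'}$, for adjacent sites $b,b'$, through $L^{10}$ equal angles. To pass from one unit vector $s^-$ to the next $s^+$, the courier makes a round trip along $s^-$. On the way it carries each rung $j$ by $y_j(s^+-s^-)$, where $y_j$ is the value before the trip. Since all levers are low and the imbalance along the axis is zero, $\sum_jy_j=0$. Hence $p''$ is again zero after the trip. The rungs and the courier have weights proportional to the identity in this plane, so the elementary moves apply to every intermediate axis. A turn preserves the charges and has $O(L^{11})$ steps.

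{\em The tour $X''$.} Before each block, turn the ladders, one after another, along shortest paths to their required sites. Divide every step of $X'$ into $2N$ equal pieces, and perform each piece by a shift. On a piece, each $p'_b/\sigma_b$ changes by at most $1$. Before the piece, use lifts to set every $r_b$ to the floor or ceiling of the mean of $p'_b/\sigma_b$ over the piece. After the last piece of the step, set $r_b=\lfloor p'_b/\sigma_b\rfloor$. Use levers of only one sign for each coordinate at a time. Then $r_b=0$ outside the active set of the step, all levers are low between blocks, and there are $O(1)$ lifts per piece.

The choice between floor and ceiling matters only for the moving coordinate $a$. Let $\bar p'_a$ be the mean of $p'_a$ over the piece, and call $(\bar p'_a-\sigma_ar_a)\delta$ the {\em error}. The error has size at most $1$, and the two choices give errors of opposite signs, or zero. Let $D_f$ be the sum of the errors so far over the pieces whose moving coordinate was served by ladder $f$. We make the choices so that $|D_f|\le1$ always.

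{\em Charges.} The lifts contribute $O(N)$ to any charge, since lowering undoes raising. An unfinished operation contributes $O(L)$. By \eqref{eq:shift}, the contribution of the finished shifts has size at most
\begin{align*}
\frac1L\Bigl|\sum\bar p'_a\delta-D_f\Bigr|\le\frac{N^2+1}{L}.
\end{align*}
Here the sum is the work of $X'$ in the cells served by the ladder, to which finished blocks contribute zero by F2. Therefore, at all times,
\begin{align}
\theta_j=O(L^3),\qquad y_j-j=O(L^{-4}).\label{eq:charge}
\end{align}

{\em Width.} By \eqref{eq:round} and the rounding rule, $p''_b=O(\sigma_b)$ at rest for every coordinate $b$ of $X'$. The same holds during the operations, because the courier and the ladders together have weight at most $1$ in $b$. Steps along $b$ have size at most $\sigma_b$. In the $s$-coordinates, steps and imbalance are $O(1)$. In particular, displacing the rungs through one angle of a turn adds only $O(HL^2/L^{10})=O(1/L)$ to the imbalance.

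It remains to bound $W''$. Apply \eqref{eq:work} with $B$ the set of all coordinates. At rest, a ladder with $\nu$ high levers contributes to $E_B$ a constant plus
\begin{align*}
\sum_jj\theta_j+\frac{1+\alpha_0}{2}L^2\nu+\sum_j\frac{\theta_j^2}{2(H+\alpha_0)}.
\end{align*}
This also holds at the intermediate axes of a turn. The sum of the first two terms is unchanged by turns and, by \eqref{eq:lift}, by lifts. By \eqref{eq:shift}, a shift increases it by $\sigma_ar_a\delta$, while $W'$ increases by $\bar p'_a\delta$. Hence, by \eqref{eq:charge}, at these moments
\begin{align*}
W''=\sum_fD_f-\sum_{\text{all rungs}}\frac{\theta_j^2}{2(H+\alpha_0)}=O(1).
\end{align*}

Within a lift, a shift, or one angle of a turn, $W''$ varies by $O(1)$, for the following reasons. Any single step does work $O(1)$. A completed middle move of a climb does no work, except in a turn, where each of the $O(L)$ such moves does work $O(1/L)$. There are $O(L)$ other steps in the $s$-coordinates, each of size $O(L^{-4})$. Finally, consider the coordinate $a$ in a shift, after the piece of $X'$. No lever moves along its axis, so $p''_a$ changes only through motion along $a$. A walk out and back then does no net work. Fetching agents whose weight in $a$ is $\mu$ does net work $\mu\delta^2/2$, and these weights sum to at most $1$.

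Thus $W''=O(1)$ throughout. Now halve every scale, including those of the new coordinates. The width remains $O(1)$, which is $O(\rho/(\Lambda N))=O(\rho/L^6)$ in the original units.

{\em Admissibility.} Every old step is performed in pieces, and every new agent is carried in a motion block, so all agents move. In a coordinate whose scale was $\sigma_b$ before halving, the courier loses weight at most $10\sigma_b^2+\alpha_0M_L$. Of this, $2\sigma_b^2$ is lost in Stage~1, and $2\sigma_b^2$ for each of at most four cells in Stage~2. Since $16\sigma_b^2-10\sigma_b^2\ge16(\sigma_b/2)^2$, and new coordinates start with weight $1=\frac34+16(\frac18)^2$, D1 holds. The total weight is unchanged in the old coordinates and has no new off-diagonal entries. Its new diagonal entries are $O(K+LH+N)=O(L^8)$.

In a step of $X''$, the support of $\Delta p''$ is a single coordinate, a subset of such a support in $X$, a pair $\{b,u_b\}$, or a pair $\{a,s_{f,b}\}$ with $a$ in the cell of $f$ attached to $b$. Cells have at most four coordinates. The old $5$-coloring therefore extends, first to the coordinates $u_b,v_b,w_b$ and then to the $s_{f,b}$.

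For the new $11$-coloring, color the sites by the old $5$-coloring. Use one further color for all $u_b$ and one for all $v_b$. Use two for the $w_b$ and two for the $s_{f,b}$, according to the side of $b$ in the bipartition of the tree. An active set of $X''$ consists either of at most two $s$-coordinates at adjacent sites, or of part of an active set of $X'$ and at most one $s$-coordinate. By F3, D2 holds.

For D3, arrange the $18$ coordinates belonging to each site in a path, and attach the old edges at that site to distinct vertices of the path. This is a tree of maximum degree at most $3$. Coordinates belonging to sites at distance $d$ are at distance $O(d+1)$.

{\em Length.} Step $t$ of $X$ produces one motion block, $O(d_t)$ transfer blocks, and $O(d_t)$ turns. Indeed, each ladder travels $O(1)$ edges between consecutive transfer blocks, and $O(d_t)$ edges just before and just after the motion block. Each block has $O(KNL)=O(L^{11})$ steps, as does each turn.

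In the motion block, all active coordinates belong to sites in $A_t$, so each step contributes $O(d_t)$ to the length. Elsewhere, consecutive active sets belong to sites at distance $O(1)$, so each step contributes $O(1)$. The only exceptions are the $O(1)$ changes of ladder just before and just after the motion block, each contributing $O(d_t)$. The total is $O(L^{11}d_t)$, and summing over $t$ gives $O(L^{11}\ell)$. Finally, neither stage changes the initial position of the courier in the old coordinates.

\section*{Proof of Theorem~\ref{thm:lower}}

Fix $L$ so large that $C_0^{3/2}L^{-1/2}\le1/72$. Let $R=\lfloor(M-1)/M_L\rfloor$. Start from Example~\ref{ex:base} with $M-RM_L$ agents, and apply Lemma~\ref{lem:refine} $R$ times. The resulting tour has $M$ agents and satisfies
\begin{align*}
n=18^R\le2^M,\quad\ell\le(C_0L^{11})^R,\quad\rho\sqrt\ell\le16\cdot72^{-R}.
\end{align*}
Moreover, $1\le\beta\le C_0L^8$, and the first coordinate of $g$ is initially $1$. With $\alpha=\alpha_0/2$, we have $P_i>\alpha I$ and $\beta/\alpha\le8C_0L^8M$, which proves~(i). Lemma~\ref{lem:shadow} gives~(ii) and
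\begin{align*}
\limsup_{j\to\infty}V(j\tau)^{1/j}\ge1-256C_0L^8M^{3/2}4^{-R}.
\end{align*}
This proves~(iii) with $c=1/M_L$ for all large $M$. Since $\lfloor j\tau/h^*\rfloor\ge j$, inequality \eqref{eq:rate} would imply $\gamma/(\gamma+1)\ge1-2^{-cM}$, that is, $\gamma\ge2^{cM}-1$.

\section*{Proof of Theorem~\ref{thm:upper}}

As in \cite{LT}, we bound the spread of a connected group in terms of the decrease of $V$. The improvement comes from using the weight of the whole group to measure distances.

Let $\epsilon=V(k)-V(k+h(k))$. Consider a component $G$ of $\mathcal{G}[t_1,t_2]$, where $[t_1,t_2]\subset[k,k+h(k)]$. Since every $\mathcal{I}(t)$ is nonempty, $G$ has a vertex at each time in $[t_1,t_2]$. By conservation, its total weight $S$ and its weighted mean $\zeta$ are the same at all these times. Define its {\em size} $j$ as its largest number of vertices at one time. Then $j\alpha I\le S\le\beta I$, so $j\le m$.

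Define $\gamma_j$ by the formula in \eqref{eq:new}. We show by induction on $j$ that, for every $t\in[t_1,t_2]$,
\begin{align}
\sum_{i:(i,t)\in G}\|z_i(t)-\zeta\|_{Q_i(t)}^2&\le\gamma_j\epsilon,\label{eq:ind1}\\
\max_{i:(i,t)\in G}\|z_i(t)-\zeta\|_S^2&\le\gamma_j\epsilon.\label{eq:ind2}
\end{align}
Note that $\gamma_1=\kappa$ and $\gamma_j/\gamma_{j-1}=40\kappa/(j-1)\ge40$ for $2\le j\le m$.

If $G$ has one vertex at time $t$, both left-hand sides vanish. This covers $j=1$. Otherwise, choose a minimal subinterval containing $t$ on which $G$ is connected. It is not $\{t\}$, because vertices at the same time are not adjacent. Remove an endpoint other than $t$. On the remaining interval, $G$ splits into $r\ge2$ components. Each has a vertex at every time, so each has size at most $j-r+1$.

Let $G'$ be one of them, with size $j'$, weight $S'$, and mean $\zeta'$. Restoring the removed time joins all these components, and the edges of idle agents cannot do so. Hence $G'$ contains a vertex that takes part in the interaction between the removed time and its neighbor. Let $\bar z$ be the equalized value of that interaction. The estimate at this vertex either equals $\bar z$ or, by \eqref{eq:drop}, is within $\sqrt{\epsilon/\alpha}$ of it. Its distance from $\bar z$ in the norm $\|\cdot\|_{S'}$ is thus at most $\sqrt{\kappa\epsilon}\le\sqrt{\gamma_{j'}\epsilon}$. By \eqref{eq:ind2} for $G'$,
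\begin{align}
\|\zeta'-\bar z\|_{S'}^2\le4\gamma_{j'}\epsilon,\qquad\|z_i(t)-\bar z\|_{S'}^2\le9\gamma_{j'}\epsilon\label{eq:sub}
\end{align}
for all $(i,t)\in G'$.

By \eqref{eq:ind1} for $G'$ and the first bound in \eqref{eq:sub}, the sum of $\|z_i(t)-\bar z\|_{Q_i(t)}^2$ over $G'$ is at most $5\gamma_{j'}\epsilon$. Adding over the $r$ components gives
\begin{multline*}
\sum_{i:(i,t)\in G}\|z_i(t)-\zeta\|_{Q_i(t)}^2+\|\zeta-\bar z\|_S^2\\
\le5r\gamma_{j-r+1}\epsilon\le10\gamma_{j-1}\epsilon,
\end{multline*}
which proves \eqref{eq:ind1}. Next, $S\le(\kappa/j')S'$, and $\gamma_{j'}/j'$ increases with $j'$. The second bound in \eqref{eq:sub} therefore gives $\|z_i(t)-\bar z\|_S^2\le9\kappa\gamma_{j-1}\epsilon/(j-1)$. Since $\kappa\ge j-1$,
\begin{align*}
\|z_i(t)-\zeta\|_S^2\le(3+\sqrt{10})^2\frac{\kappa}{j-1}\gamma_{j-1}\epsilon\le\gamma_j\epsilon,
\end{align*}
which proves \eqref{eq:ind2}.

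Finally, $\mathcal{G}[k,k+h(k)]$ is connected and has mean $z$. Thus \eqref{eq:ind1} gives $V(k+h(k))\le\gamma_m\epsilon$, which is \eqref{eq:new}. Since $V$ is non-increasing, applying \eqref{eq:new} at $k=0,h^*,2h^*,\ldots$ gives \eqref{eq:rate}.

\end{document}
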